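# Learning of Dynamical Systems under Adversarial Attacks: The Exact Breakdown Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the state of a controllable linear time-invariant system can be attacked before identification from one trajectory becomes impossible. The attacker knows the system and chooses both the times and the values of the attacks adaptively. The critical attack rate is exactly $1/(\nu+1)$, where $\nu$ is the controllability index. Below it, independent random inputs give exact recovery with probability one, without stability or any bound on the attacks. At or above it, no input design and no estimator can succeed. If the input is known in advance, the degree of the minimal polynomial replaces $\nu$, and we obtain the exact rate for every intermediate amount of foresight. For an attacker without foresight, we also characterize the optimal error under small bounded noise through a finite-horizon controllability Gramian, and we give two algorithms that work up to the critical rate. One tolerates noise and is polynomial when the number of inputs is logarithmic. The other is polynomial in all dimensions for noiseless systems with rational entries.

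## I. INTRODUCTION

A model learned for a safety-critical plant should remain correct when the plant is occasionally attacked during the experiment. An attack on the state does two kinds of damage. It falsifies one transition, and it changes the regressors of later transitions. Unattacked data can therefore be correct and still uninformative, which has no counterpart in robust regression with independent samples.

Feng, Yalcin, and Lavaei [1] analyzed a sum-of-norms estimator for this problem through a null space property (NSP), and asked how the input should be designed to make recovery possible. They verified the NSP for Gaussian inputs and $O(\sqrt T)$ attacks over a horizon $T$, assuming fixed attack times and attack values given by a noisy linear feedback. This paper removes the restrictions on times and values and solves the resulting design problem. For each controllable system, we find the largest tolerable attack rate, an input that attains it, and an attack showing that it cannot be improved.

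The later literature allows linearly many attacks but does not let the attacker choose when they occur. The work [2] treats periodic attacks, as well as attacks at independent random times whose values satisfy a stealth condition. The work [3] allows biased sub-Gaussian attacks at random times with probability below $1/2$, provided that the attacks excite all directions. Noise is added to that model in [4], and [5] gives sufficient attack probabilities under partial observations. In [6], the recorded states are corrupted at times independent of the trajectory. To our knowledge, the tolerable rate for adaptively timed attacks on the state was not known. We show that the familiar value $1/2$ is correct only for fully actuated systems.

The two invariants in our answer have appeared in attack-free problems. The controllability index governs the sample complexity of identification [7], and the minimal polynomial reduces the order of excitation needed in Willems' lemma [8]. Our notion of correctable attacks follows secure state estimation [9], and counting nonzero residuals is a known approach to switched systems [10]. The distinction between causal and omniscient adversaries comes from coding theory [11]. We also use the block small-ball method [12], random sample consensus [13], [14], and the lattice approach to regression of [15].

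Sections II and III introduce the notation and the model. Section IV determines the breakdown rate, and Section V gives upper and lower bounds on the error under noise. Section VI presents the algorithms, and Section VII works out an example. All proofs are in the appendix.

## II. NOTATIONS

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The vector obtained by stacking $x$ above $y$ is $(x;y)$. The cardinality of a set $S$ is $|S|$. A vector or matrix *lies in* a subfield of $\mathbb R$ if all its entries do. The field obtained by adjoining the entries of $\theta$ to a field $\mathbb K$ is $\mathbb K(\theta)$, and $\operatorname{trdeg}$ denotes transcendence degree.

## III. PROBLEM FORMULATION

Consider the system
$$x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t,\qquad t=0,\dots,T-1, \tag{1}$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$ are observed. Write $\bar\theta=[\bar A,\bar B]$, $z_t=(x_t;u_t)$, and $p=n+m$. For $\theta\in\mathbb R^{n\times p}$ and $\eta\ge0$, define
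$$S_\eta(\theta)=\{t:\|x_{t+1}-\theta z_t\|>\eta\},\qquad S(\theta)=S_0(\theta).$$
At noise level $\eta$, the set of attack times is $S_\eta(\bar\theta)$.

**Assumption 1.** The pair $(\bar A,\bar B)$ is controllable.

Without this assumption, one attack that sets the state to zero confines it to a proper subspace forever.

**Definition 1.** An attacker has *preview* $h\in\{0,1,\dots,\infty\}$ if $x_0$ is a function of a random element $\omega$ independent of the inputs, and each $\bar d_t$ is a measurable function of $\omega$ and the inputs $u_j$ with $j\le t+h$. These functions may depend on $\bar\theta$, the input distribution, and the estimator.

For $h=0$, the attacker sees the whole past and the current input before deciding whether and how to attack. For $h=\infty$, the entire input is public. Inputs are generated in open loop unless stated otherwise.

Let $C_k=[\bar B,\bar A\bar B,\dots,\bar A^{k-1}\bar B]$. The *controllability index* $\nu$ is the least $k$ with $\operatorname{rank}C_k=n$. Let $\mu$ be the degree of the minimal polynomial of $\bar A$.

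**Definition 2.** For a nonzero $a\in\mathbb R^n$, let
$$r(a)=\min\{j\ge1:a^\top\bar A^{j-1}\bar B\ne0\},\qquad \mu(a)=\dim\operatorname{span}\{a^\top\bar A^j:j\ge0\}.$$
The *preview index* is
$$\nu_h=\max_{a\ne0}\ \min\{r(a)+h,\ \mu(a)\}. \tag{2}$$

**Lemma 1.** For each nonzero matrix $F$ with $n$ columns, some $a$ in the row space of $F$ satisfies $\mu(a)=\dim\operatorname{span}\{F\bar A^j:j\ge0\}$. Moreover, $\nu_0=\nu$, and $\nu_h=\mu$ for $h\ge\mu-1$.

## IV. THE NOISELESS CASE

This section takes $\eta=0$ and studies the estimator
$$\min_{\theta\in\mathbb R^{n\times p}}|S(\theta)|. \tag{3}$$
It needs no knowledge of $h$, $\nu_h$, or the number of attacks.

**Theorem 1.** Let $u_0,\dots,u_{T-1}$ be independent, each with a density on $\mathbb R^m$, and let the attacker have preview $h$. With probability one, every $\theta\ne\bar\theta$ satisfies
$$\nu_h\,|S(\bar\theta)|+|S(\theta)|\ \ge\ T-n(p+2). \tag{4}$$
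In particular, $\bar\theta$ is the unique solution of (3) whenever
$$(\nu_h+1)\,|S(\bar\theta)|<T-n(p+2).$$

**Theorem 2.** There are a vector $a\ne0$ and an attack with preview $h$, acting at no more than $\lceil T/(\nu_h+1)\rceil$ fixed times, with the following property. For every input sequence and every $c\in\mathbb R^n$, the system $[\bar A+ca^\top,\bar B]$ produces the same trajectory as $\bar\theta$ under an attack with preview $h$ at the same times. For $h=0$, this also holds under every causal, possibly randomized, feedback input.

Under this attack, every estimator has unbounded worst-case error over $c$. The two theorems therefore determine the number of correctable attacks up to an additive term independent of $T$.

Define the *breakdown rate* as the supremum of those $\varepsilon$ for which, for all large $T$, some input design has the following property: against every attacker using at most $\varepsilon T$ attacks, $\bar\theta$ is almost surely the only $\theta$ with $|S(\theta)|\le\varepsilon T$.

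**Corollary 1.** The breakdown rate under preview $h$ is exactly $1/(\nu_h+1)$. It equals $1/(\nu+1)$ for a causal attacker, even if feedback designs are allowed, and $1/(\mu+1)$ for a public input.

A generic system has $\nu=\lceil n/m\rceil$ and $\mu=n$. Keeping the input unpredictable thus raises the tolerable rate from $1/(n+1)$ to about $m/(n+m)$ when $m\le n$. The amplitude and the shape of the input density play no role.

The competitor $\theta$ in (4) may depend on the whole trajectory, and the states are unbounded, so a covering argument is unavailable. We use an algebraic substitute. For $t\ge0$, let $\mathbb K_t$ be the field generated over $\mathbb Q$ by the entries of $\bar\theta$, $x_0$, the $u_j$ with $j<t$, and the $\bar d_j$ with $j<t-h$.

**Lemma 2.** Under the hypotheses of Theorem 1, the following holds with probability one. For every $\theta\in\mathbb R^{n\times p}$, there are at most $np$ times $t$ at which the entries of $u_t$ are algebraically dependent over $\mathbb K_t(\theta)$.

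**Remark 1.** A null space argument does not give the sharp rate. The counting form of the NSP requires that, for each $\Delta\ne0$, the vectors $\Delta z_t$ be nonzero at fewer attacked times than unattacked times. Suppose that the state is reset to zero every $\nu+2$ steps, and take $\Delta=ca^\top$ with $c\neq0$ and $r(a)=\nu$. Each period then contains one nonzero term of each kind, so this property fails at rate $1/(\nu+2)$. Theorem 1 goes further because an attack that imitates a competing model cannot also be used to erase the excitation stored in the state.

**Remark 2.** If $\bar A\ne0$, two attacks defeat the unconstrained sum-of-norms estimator $\min_\theta\sum_t\|x_{t+1}-\theta z_t\|$. Take a unit vector $w$ with $\bar Aw\ne0$, and force $x_1=\lambda w$ and $x_2=0$. As $\lambda\to\infty$, the cost of $\bar\theta$ is $\lambda(1+\|\bar Aw\|)+O(1)$, whereas the cost of $\theta=0$ is $\lambda+O(1)$.

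## V. THE NOISY CASE

The attacker now also chooses a disturbance of norm at most $\eta$ at every unattacked time.

**Assumption 2.** The inputs are independent $N(0,I_m)$ vectors, and $h=0$.

For $k\ge\nu$, define
$$\gamma_k=\min\Big\{1,\sqrt{\lambda_{\min}(C_kC_k^\top)}\Big\},\qquad \Phi_k=\sum_{j=0}^{k-1}\|\bar A^j\|.$$
A trajectory is *$R$-bounded* if $z_0,\dots,z_{T-1}$ and $x_T$ all have norm at most $R$.

**Theorem 3.** Let Assumption 2 hold. Fix $k\ge\nu$, $\delta,\beta\in(0,1)$, $R\ge1$, and $M\ge\max\{1,\|\bar\theta\|\}$. Suppose that
$$\eta\le\frac{\delta\gamma_k}{200M\Phi_k} \tag{5}$$
and
$$T\ge\frac{8(k+1)}{\delta}\left[(n+2m)\log\Big(1+\frac{800MR}{\delta\gamma_k}\Big)+\log\frac{k+1}{\beta}\right]. \tag{6}$$
Then the following holds with probability at least $1-\beta$. If the trajectory is $R$-bounded, every $\theta$ with $\|\theta\|\le M$ and
$$k\,|S_\eta(\bar\theta)|+|S_\eta(\theta)|\le(1-\delta)T \tag{7}$$
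satisfies
$$\|\theta-\bar\theta\|\le\frac{400\,\eta}{\delta\,\gamma_k}.$$

If there are at most $s\le(1-\delta)T/(k+1)$ attacks, condition (7) holds for every model that fits all but $s$ transitions within $\eta$, and $\bar\theta$ is one such model. Taking $k=\nu$ shows that recovery is stable at every rate below the breakdown rate.

The error bound does not involve the attack magnitudes, which enter only through $\log R$ in (6). Thus the theorem covers marginally stable systems and attacks of size $e^{o(T)}$.

The proof rests on a uniform small-ball estimate. Let $y_t=(z_t;u_{t+1})$ and $\tau=\delta\gamma_k/100$. With $C_0$ understood as an empty matrix, set
$$W=\begin{bmatrix}0&C_{k-1}\\ I_m&0\end{bmatrix},\qquad V=\operatorname{diag}(W,I_m),$$
$$\mathcal K=\{f\in\mathbb R^{n+2m}:\|f\|\le2M,\ \|V^\top f\|\ge\gamma_k/2\}.$$
Call $t\in\{0,\dots,T-2\}$ *settled* if $t\ge k-1$ and none of the $k-1$ times immediately before $t$ belongs to $S_\eta(\bar\theta)$.

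**Lemma 3.** Under the hypotheses of Theorem 3, the following holds with probability at least $1-\beta$. For every $f\in\mathcal K$, at most $\delta T/4$ settled times satisfy both $\|y_t\|\le2R$ and $|f^\top y_t|\le\tau$.

The dependence on $\gamma_k$ is necessary for every system.

**Theorem 4.** Let Assumption 2 hold, and suppose that $k\ge\nu$, $\delta\in(0,1)$, and the integer $s$ satisfies $(k+2)s\ge(1+\delta)T$. Put
$$\alpha=\frac{\eta}{\gamma_k\sqrt{2\log(16(k+1)/\delta)}}.$$
There is a system $\theta'$ with $\|\theta'-\bar\theta\|=\alpha$, and there are attackers for $\bar\theta$ and $\theta'$ with noise level $\eta$ and at most $s$ attacks, such that every estimator has error at least $\alpha/2$ with probability at least $3/8$ on one of the two systems.

**Remark 3.** Suppose that $T/s>\nu+1$ is not an integer, and take $k=\lfloor T/s\rfloor-1$. The budget conditions for both theorems then hold with a $\delta$ depending only on $s/T$. Under (5) and (6), the optimal error is therefore $\eta/\gamma_k$, up to factors depending only on the attack rate. In effect, the attacker cuts the experiment into pieces of length $T/s$, and only the excitation accumulated within one piece is useful.

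## VI. COMPUTATION OF THE ESTIMATE

Random sampling is usually exponential in the number of regressors. Here that cost is limited by the inequality $n\le m\nu$. At any tolerable rate, $p$ random transitions contain at most $m$ attacks on average.

Let $c_\delta=1+\sqrt{32\log(16/\delta)}$ and $q=\lceil c_0p/\delta^2\rceil$, where $c_0$ is a sufficiently large absolute constant.

**Algorithm 1.** Given $\eta,s,\delta,M$, repeat the following steps.

1. Draw a list $J$ of $q$ independent uniform times from $\{0,\dots,T-1\}$.
2. Look for a solution of the convex constraints $\|\theta\|\le M$ and $\|x_{t+1}-\theta z_t\|\le\eta$, $t\in J$.
3. If a solution $\theta$ is found and $|S_{c_\delta\eta}(\theta)|\le s+\delta T/2$, return it.

**Theorem 5.** Suppose that the hypotheses of Theorem 3 hold with $(c_\delta\eta,\delta/2)$ in place of $(\eta,\delta)$, and that $|S_\eta(\bar\theta)|\le s\le(1-\delta)T/(k+1)$. The expected number of rounds of Algorithm 1 is at most
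$$2\cdot4^{qs/T}\le\exp\big(O(m/\delta^2)\big).$$
With probability at least $1-\beta$, if the trajectory is $R$-bounded, the output has error at most $800c_\delta\eta/(\delta\gamma_k)$.

For fixed $\delta$, the expected number of convex programs is bounded independently of $n$ when $m$ is fixed. It is polynomial in $n$ when $m=O(\log n)$.

Without noise, the restriction on $m$ can be removed for rational systems. Let $\Theta_Q$ be the set of matrices $P/q_0$, where $P\in\mathbb Z^{n\times p}$ has entries of absolute value at most $Q$ and $q_0\in\{1,\dots,Q\}$.

**Theorem 6.** Let Assumption 2 hold, and suppose that $\bar\theta\in\Theta_Q$ and $|S(\bar\theta)|\le s\le(1-\delta)T/(\nu+1)$. Assume (6) with $k=\nu$ and $M=pQ$. There is an algorithm which, given $Q,s,\delta,\beta$ and access to the binary digits of the data, has the following property with probability at least $1-2\beta$. If the trajectory is $R$-bounded, it returns $\bar\theta$ exactly, using a number of bit operations polynomial in $n$, $m$, $T$, and $\log(QR/(\delta\beta))$.

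## VII. AN EXAMPLE

Consider a ring of $n=m\ell$ states, with $\bar Ae_i=\rho e_{i+1}$ for the standard basis vectors, indices taken modulo $n$, and $0<\rho\le1$. Let the actuators be equally spaced, so that $\bar B=[e_1,e_{\ell+1},\dots,e_{n-\ell+1}]$. Then $\nu=\ell$, and $a=e_\ell$ has $r(a)=\ell$ and $\mu(a)=n$. Hence $\nu_h=\min\{\ell+h,n\}$. If the actuators are adjacent instead, then $\nu=n-m+1$. For $n=100$ and $m=25$, Corollary 1 gives the following rates.

| Actuators | Attacker's preview | Breakdown rate |
|---|---|---|
| Equally spaced | None | $1/5$ |
| Equally spaced | 5 steps | $1/10$ |
| Adjacent | None | $1/77$ |
| Either | Entire input | $1/101$ |

## VIII. CONCLUSION

The rate of arbitrary state attacks that linear system identification can withstand is exactly $1/(\nu_h+1)$. It is set by the structure of the plant and by how far ahead the attacker can predict the input. Against a causal attacker, recovery remains stable up to this rate, and the optimal error is governed by the Gramian over the mean time between attacks. We leave open whether a noise-tolerant algorithm can reach the breakdown rate in time polynomial in $m$, and what the exact rate is under partial observations.

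## APPENDIX

### A. Proof of Lemma 1

The dimension of $\operatorname{span}\{F\bar A^j\}$ is the degree of the monic polynomial $\pi$ of least degree with $F\pi(\bar A)=0$. For each proper monic divisor $\pi'$ of $\pi$, the vectors $a$ in the row space of $F$ with $a^\top\pi'(\bar A)=0$ form a proper subspace. Finitely many proper subspaces cannot cover a real vector space. Any $a$ outside their union has minimal polynomial $\pi$, so $\mu(a)=\deg\pi$.

Taking $F=I_n$ gives $\max_a\mu(a)=\mu$. Since $r(a)\ge1$, it follows that $\nu_h=\mu$ for $h\ge\mu-1$.

The vectors $a^\top\bar A^j$ with $j<\mu(a)$ span all the others. By controllability, one of them has a nonzero product with $\bar B$. Hence $r(a)\le\mu(a)$, and $\nu_0=\max_ar(a)=\nu$. ∎

### B. Proof of Lemma 2

The finitely many generators of $\mathbb K_t$ are functions of $(\omega,u_0,\dots,u_{t-1})$. Take a polynomial with rational coefficients in these generators and the entries of $u_t$. Conditionally on $(\omega,u_0,\dots,u_{t-1})$, it is either the zero polynomial in $u_t$ or vanishes with probability zero. There are countably many such polynomials. Thus, almost surely, the entries of $u_t$ are algebraically independent over $\mathbb K_t$ for every $t\le T-1$.

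Fix such an outcome and any $\theta$. The integers $N_t=\operatorname{trdeg}(\mathbb K_t(\theta)/\mathbb K_t)$ are nonincreasing and lie in $[0,np]$. Computing the transcendence degree of $\mathbb K_t(\theta,u_t)$ over $\mathbb K_t$ in two ways gives
$$N_t+\operatorname{trdeg}\big(\mathbb K_t(\theta,u_t)/\mathbb K_t(\theta)\big)=m+\operatorname{trdeg}\big(\mathbb K_t(\theta,u_t)/\mathbb K_t(u_t)\big)\ge m+N_{t+1},$$
where the inequality uses $\mathbb K_t(u_t)\subseteq\mathbb K_{t+1}$. If the entries of $u_t$ are dependent over $\mathbb K_t(\theta)$, the second term on the left is less than $m$, so $N_{t+1}<N_t$. This can happen at most $np$ times. ∎

### C. Proof of Theorem 1

Work on the event of Lemma 2 and fix $\theta\ne\bar\theta$. Write
$$\kappa=\nu_h,\qquad \theta-\bar\theta=[F,G],\qquad S=S(\bar\theta),\qquad S'=S(\theta).$$
Let $Z$ be the set of times outside $S\cup S'$. Put $\mathbb L_t=\mathbb K_t(\theta)$, with $\mathbb L_t=\mathbb L_0$ for $t<0$.

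*Step 1: the mismatch between the two models.* Set $H_0=G$ and $H_j=F\bar A^{j-1}\bar B$ for $j\ge1$. By controllability, there is a least $r$ with $H_r\ne0$, and $r\le n$. Define $\chi_0=x_0$ and $\chi_{t+1}=\bar A\chi_t+\bar d_t$. Then
$$e_t:=(\theta-\bar\theta)z_t=g_t+F\chi_t,\qquad g_t:=\sum_{j=r}^{t}H_ju_{t-j},$$
and $g_t$ lies in $\mathbb L_{t-r+1}$. We have $\bar d_t=0$ for $t\notin S$, and $\bar d_t=e_t$ for $t\notin S'$. In particular, $e_t=0$ for $t\in Z$.

Call $t\in Z$ *determined* if $F\chi_t$ lies in $\mathbb L_{t-r}$. If such a $t$ is at least $r$, then $e_t=0$ shows that $H_ru_{t-r}$ lies in $\mathbb L_{t-r}$. Since $H_r\ne0$ lies in $\mathbb L_0$, the entries of $u_{t-r}$ are dependent over $\mathbb L_{t-r}$. By Lemma 2, at most $np+r$ times are determined.

*Step 2: a propagation rule.* We claim the following.

> (P) Let $i\le t$, and suppose that no time in $\{i,\dots,t-1\}$ belongs to $S\cap S'$. If $F\bar A^j\chi_i$ lies in $\mathbb L_{t-r}$ for all $j\ge0$, then so does $F\chi_t$.

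Suppose that $i\le l<t$ and that all $F\bar A^j\chi_l$ lie in $\mathbb L_{t-r}$. Since $g_l$ lies in this field, so do $e_l$ and $\bar d_l\in\{0,e_l\}$. Hence so do all the vectors
$$F\bar A^j\chi_{l+1}=F\bar A^{j+1}\chi_l+F\bar A^j\bar d_l.$$
Induction on $l$ proves (P).

*Step 3: the undetermined times.* Deleting $S$ splits $\{0,\dots,T-1\}$ into $|S|+1$ possibly empty intervals, called *runs*. Deleting only $S\cap S'$ splits it into $|S\cap S'|+1$ intervals, called *segments*. We show that the number of undetermined times in $Z$ is at most
$$(\kappa-1)(|S|+1)+|S\cap S'|+1. \tag{8}$$

If $F=0$, there are none. Otherwise, let $\mu_F=\dim\operatorname{span}\{F\bar A^j\}$ and take $a$ from Lemma 1. Since $a$ is in the row space of $F$, we have $r(a)\ge r$. By (2), $\min\{r+h,\mu_F\}\le\kappa$. This leaves two cases.

*Case 1: $r+h\le\kappa$.* If a segment starts at $i$, then $\chi_i$ lies in $\mathbb K_{i+h}$. By (P), every $t\in Z$ in that segment with $t\ge i+r+h$ is determined. There are thus at most $\kappa(|S\cap S'|+1)$ undetermined times, which is at most (8).

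*Case 2: $\mu_F\le\kappa$.* In a run starting at $i$, we have $F\chi_t=F\bar A^{t-i}\chi_i$. Call a time $t\in Z$ in this run *new* if $F\bar A^{t-i}$ is not in the span of the matrices $F\bar A^{l-i}$ belonging to earlier times $l\in Z$ of the run. All these matrices lie in $\mathbb L_0$, so whenever one is a real linear combination of others, the coefficients can be chosen in $\mathbb L_0$.

If $t$ is not new, then $F\chi_t$ is an $\mathbb L_0$-linear combination of the vectors $F\chi_l=-g_l$ with $l<t$. These lie in $\mathbb L_{t-r}$, so $t$ is determined.

A run has at most $\mu_F\le\kappa$ new times. If it has $\kappa$ of them, their matrices span every $F\bar A^j$. Each $F\bar A^j\chi_i$ is then an $\mathbb L_0$-linear combination of vectors $g_l$ from that run, and so lies in $\mathbb L_{t-r}$ for every $t$ after the run. By (P), all times of $Z$ in later runs of the same segment are determined.

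Consequently, each run has at most $\kappa-1$ undetermined times, except for at most one run per segment, which may have $\kappa$. This proves (8).

*Step 4: counting.* Steps 1 and 3 give
$$T=|Z|+|S|+|S'|-|S\cap S'|\le\kappa|S|+|S'|+\kappa+r+np.$$
Since $\kappa,r\le n$, this proves (4). If $(\kappa+1)|S|<T-n(p+2)$, then (4) gives $|S'|>|S|$. ∎

### D. Proof of Theorem 2

Let $a$ attain the maximum $\kappa=\nu_h$ in (2). At each time $i$ divisible by $\kappa+1$, the attacker chooses $\bar d_i$ so that $x_{i+1}$ is the least-norm solution of
$$a^\top\bar A^{j-1}x_{i+1}=-\sum_{l=1}^{j-1}a^\top\bar A^{j-1-l}\bar Bu_{i+l},\qquad j=1,\dots,\kappa. \tag{9}$$
Inputs beyond the horizon are read as zero. A solution exists because $\kappa\le\mu(a)$ makes the vectors $a^\top\bar A^{j-1}$ linearly independent. The coefficient of $u_{i+l}$ vanishes unless $l\le j-r(a)$, and $j-r(a)\le\kappa-r(a)\le h$. The attack therefore has preview $h$.

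By (9), $a^\top x_t=0$ at every time $t$ not divisible by $\kappa+1$. The system $[\bar A+ca^\top,\bar B]$ thus generates the same trajectory with the disturbances $\bar d_t-ca^\top x_t$. These have preview $h$ and vanish outside the same $\lceil T/(\kappa+1)\rceil$ times.

For $h=0$, the right side of (9) vanishes, and the attack is the reset $x_{i+1}=0$. Under a causal feedback policy with a common random seed, induction on $t$ shows that all these systems again have identical states and inputs. ∎

### E. Proof of Lemma 3

Let $\mathcal G_t$ be the $\sigma$-algebra generated by $\omega,u_0,\dots,u_t$. For $k-1\le t\le T-2$, define
$$\hat y_t=V(u_t;u_{t-1};\dots;u_{t-k+1};u_{t+1})+(\bar A^{k-1}x_{t-k+1};0;0).$$
By (1), $\|y_t-\hat y_t\|\le\Phi_k\eta$ at every settled time. The vector $\hat y_t$ is $\mathcal G_{t+1}$-measurable. Conditionally on $\mathcal G_{t-k}$, it is Gaussian with covariance $VV^\top$, whatever the attacker does.

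Fix $f\in\mathcal K$, and let $I_t$ be the indicator of $|f^\top\hat y_t|\le3\tau$. The conditional standard deviation of $f^\top\hat y_t$ is at least $\gamma_k/2$. Therefore,
$$\mathbb E[I_t\mid\mathcal G_{t-k}]\le\frac{12\tau}{\sqrt{2\pi}\,\gamma_k}\le\frac{\delta}{20},\qquad \mathbb E[e^{I_t}\mid\mathcal G_{t-k}]\le e^{\delta/10}.$$
Split the times into residue classes modulo $k+1$. For a class of size $T'$, iterated conditioning and Markov's inequality show that its sum of indicators exceeds $\delta T'/10+\lambda$ with probability at most $e^{-\lambda}$. Taking $\lambda=\delta T/(8(k+1))$ yields
$$\mathbb P\Big(\sum_tI_t>\delta T/4\Big)\le(k+1)e^{-\lambda}.$$

A maximal $\tau/(2R)$-separated subset of $\mathcal K$ has at most $(1+8MR/\tau)^{n+2m}$ points. By (6), with probability at least $1-\beta$, the bound $\sum_tI_t\le\delta T/4$ holds for all of them.

Given $f\in\mathcal K$, choose a point $\tilde f$ of this subset within distance $\tau/(2R)$. If $t$ is settled, $\|y_t\|\le2R$, and $|f^\top y_t|\le\tau$, then (5) gives
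$$|\tilde f^\top\hat y_t|\le\tau+\tau+2M\Phi_k\eta\le3\tau.$$
There are at most $\delta T/4$ such times. ∎

### F. Proof of Theorem 3

Work on the event of Lemma 3, with an $R$-bounded trajectory. Let $S=S_\eta(\bar\theta)$ and $S'=S_\eta(\theta)$, and let $Z$ be the complement of $S\cup S'$. At most $(k-1)(|S|+1)$ times in $\{0,\dots,T-2\}$ are unsettled. Also, $\eta\le\tau/2$ by (5).

Suppose that $\Delta=\theta-\bar\theta$ has norm greater than $4\eta/\tau=400\eta/(\delta\gamma_k)$. Let $v=(a;b)$ be a unit right singular vector for its largest singular value. For $t\in Z$,
$$\|\Delta z_t\|\le2\eta,\qquad |v^\top z_t|\le\frac{\|\Delta z_t\|}{\|\Delta\|}\le\frac\tau2. \tag{10}$$
Define
$$f_0=(\bar\theta^\top a;b),\qquad f_1=(\theta^\top a;b),\qquad f_2=f_1-f_0=(\Delta^\top a;0).$$
All three have norm at most $2M$. Since $\bar\theta W=C_k$, we have $V^\top f_0=(C_k^\top a;b)$, which has norm at least $\gamma_k$. Thus $f_0\in\mathcal K$, and by the triangle inequality at least one of $f_1,f_2$ belongs to $\mathcal K$.

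*Case 1: $f_2\in\mathcal K$.* For settled $t\in Z$, (10) gives $|f_2^\top y_t|\le2\eta\le\tau$. By Lemma 3,
$$|Z|\le1+(k-1)(|S|+1)+\delta T/4.$$

*Case 2: $f_1\in\mathcal K$.* Suppose that $t\ge0$ and $t+1\in Z$. If $t\notin S$, then
$$|f_0^\top y_t|=|v^\top z_{t+1}-a^\top(x_{t+1}-\bar\theta z_t)|\le\tau/2+\eta\le\tau.$$
If $t\notin S'$, the same calculation gives $|f_1^\top y_t|\le\tau$. By Lemma 3, at most $\delta T/2$ such times $t$ are settled and outside $S\cap S'$. Hence
$$|Z|\le1+(k-1)(|S|+1)+|S\cap S'|+\delta T/2.$$

The last bound holds in both cases. Together with (7), it gives
$$T=|Z|+|S|+|S'|-|S\cap S'|\le k|S|+|S'|+k+\frac{\delta T}2\le T+k-\frac{\delta T}2.$$
Thus $T\le2k/\delta$, contradicting (6). ∎

### G. Proof of Theorem 4

The claim is trivial for $\eta=0$, so let $\eta>0$. Choose a unit vector $v=(a;b)$ with $\|C_k^\top a\|^2+\|b\|^2=\gamma_k^2$. For a unit vector $w$, put $\theta'=\bar\theta+\alpha wv^\top$.

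Both attackers reset the state to zero at time $0$. After a reset at time $i$, the next occurs at the first $t>i$ such that $\alpha|v^\top z_t|>\eta$ or $t=i+k+2$. Between resets, the attacker of $\bar\theta$ uses no disturbance. The attacker of $\theta'$ uses $-\alpha wv^\top z_t$, whose norm is at most $\eta$. If an $(s+1)$st reset is called for, both use zero disturbances from then on. Both attackers are admissible, and the trajectories agree until that moment.

For the analysis, continue the inputs and the reset process indefinitely. Reset times are stopping times, so the inputs following each reset are independent standard Gaussians. Starting from $x_{i+1}=0$ and evolving under $\bar\theta$ without disturbance, each $v^\top z_{i+j}$ with $1\le j\le k+1$ is a centered Gaussian of variance at most $\gamma_k^2$. The gap to the next reset is therefore shorter than $k+2$ with probability at most
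$$2(k+1)\exp\Big(-\frac{\eta^2}{2\alpha^2\gamma_k^2}\Big)=\frac\delta8.$$

By Markov's inequality, with probability at least $3/4$, at most $\delta s/2$ of the first $s$ gaps are short. These $s$ gaps then have total length at least
$$(1-\delta/2)(k+2)s\ge(1-\delta/2)(1+\delta)T\ge T.$$
On this event, the two data sets coincide, and any estimate is at distance at least $\alpha/2$ from one of the systems. The two error probabilities therefore sum to at least $3/4$. ∎

### H. Proof of Theorem 5

Any returned $\theta$ satisfies
$$k|S_{c_\delta\eta}(\bar\theta)|+|S_{c_\delta\eta}(\theta)|\le(k+1)s+\delta T/2\le(1-\delta/2)T.$$
Theorem 3 gives the error bound.

To bound the number of rounds, fix the data and put $S=S_\eta(\bar\theta)$. Since $s/T\le1/2$, the list $J$ avoids $S$ with probability at least $(1-s/T)^q\ge4^{-qs/T}$. Condition on this event. The elements of $J$ are then independent samples from the uniform distribution $P$ on the complement of $S$. Let $P_J$ be their empirical distribution.

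For a class of sets of VC dimension $d$, the expected supremum of $|P_J-P|$ over the class is $O(\sqrt{d/q})$ [16, Theorem 8.3.23]. The sets $\{t:|w^\top z_t|>c\}$ come from unions of two half-spaces and have VC dimension $O(p)$. If $c_0$ is large enough, then with probability at least $1/2$,
$$P(|w^\top z_t|>c)\le P_J(|w^\top z_t|>c)+\delta/8\quad\text{for all }w\in\mathbb R^p,\ c\ge0. \tag{11}$$

We show that the round then succeeds. Step 2 is feasible because $\bar\theta$ is a solution. For any solution $\theta$, the difference $\Delta=\theta-\bar\theta$ satisfies $\|\Delta z_t\|\le2\eta$ on $J$. Apply (11) with $c=(c_\delta-1)\eta/2$ and $w=\Delta^\top g$, and average over $g\sim N(0,I_n)$.

If $\|\Delta z_t\|>2c$, then $|g^\top\Delta z_t|>c$ with probability at least $0.6$. For $t\in J$, this probability is at most $2e^{-(c_\delta-1)^2/32}=\delta/8$. Hence
$$0.6\,P\big(\|\Delta z_t\|>(c_\delta-1)\eta\big)\le\delta/4.$$
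At most $\delta T/2$ times outside $S$ can therefore belong to $S_{c_\delta\eta}(\theta)$, and Step 3 accepts.

Each round succeeds with probability at least $4^{-qs/T}/2$. Finally, $n\le m\nu$ gives $p\le m(\nu+1)$, so $qs/T\le q/(\nu+1)\le c_0m/\delta^2+1$. ∎

### I. Proof of Theorem 6

The algorithm forms one candidate from each transition and tests it against the whole trajectory. Write $\bar\theta=P/q_0$ as in the definition of $\Theta_Q$.

*Step 1: the test.* Every element of $\Theta_Q$ has norm at most $M=pQ$, and distinct elements are at distance at least $Q^{-2}$. The matrix $q_0^\nu C_\nu$ is integral with rank $n$, so $\det(C_\nu C_\nu^\top)\ge Q^{-2n^2}$. Since $\|C_\nu\|\le nM^n$, we obtain $\gamma_\nu\ge\gamma_*:=M^{-3n^2}$. Also, $\Phi_\nu\le M^{n+1}$.

The tolerance $\eta=\delta\gamma_*/(800M^{n+2})$ satisfies (5) and $400\eta/(\delta\gamma_\nu)<Q^{-2}$. On the event of Theorem 3, and for an $R$-bounded trajectory, $\bar\theta$ is thus the only $\theta\in\Theta_Q$ with $|S_\eta(\theta)|\le s$.

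Compute the residuals of a candidate to accuracy $\eta/2$. Accept it if it belongs to $\Theta_Q$ and at most $s$ computed residuals have norm above $\eta/2$. This test accepts $\bar\theta$ and nothing else.

*Step 2: a transition with no short integer relation.* Since $T-\nu>(\nu+1)s$, there is a $t\ge\nu$ with no attack at times $t-\nu,\dots,t$. At this time, $x_{t+1}=\bar\theta z_t$, and $z_t$ equals
$$\zeta_t:=\big(\bar A^\nu x_{t-\nu}+C_\nu(u_{t-1};\dots;u_{t-\nu});\ u_t\big).$$
Set
$$\Lambda=2^{p+1}(p+1)Q,\qquad \epsilon_0=\frac{\beta\gamma_*}{T(5Q\Lambda)^p},\qquad N=\left\lceil\frac{(p+2)Q\Lambda}{\epsilon_0}\right\rceil.$$
For each fixed time $l\ge\nu$ and nonzero $w\in\mathbb Z^p$, the variable $w^\top\zeta_l$ is Gaussian given $\mathcal G_{l-\nu-1}$, with standard deviation at least $\gamma_*$. A union bound shows that, with probability at least $1-\beta$,
$$|w^\top\zeta_l|>\epsilon_0\quad\text{for all such }l\text{ and }w\text{ with }\|w\|_\infty\le2Q\Lambda. \tag{12}$$

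*Step 3: lattice reduction.* This step follows the idea of [15]. For each time $t$ and row $i$, let $\xi=(z_t;-x_{t+1,i})$, and compute an integer vector $\tilde\xi$ with $\|\tilde\xi-N\xi\|_\infty\le1$. Apply the LLL algorithm to the lattice
$$\{(c;c^\top\tilde\xi):c\in\mathbb Z^{p+1}\}.$$
In polynomial time, it returns a nonzero vector at most $2^{p/2}$ times as long as the shortest one [17]. Write its coefficient vector as $c=(c';c'')$, with $c''\in\mathbb Z$. Use $c'/c''$ as row $i$ of the candidate for time $t$, and discard the candidate if $c''=0$.

Consider the time $t$ from Step 2, and let $P_i^\top$ be row $i$ of $P$. The vector $(P_i;q_0)$ is orthogonal to $\xi$, so it gives a lattice vector of length at most $2(p+1)Q$. The returned vector therefore has length at most $\Lambda$, and
$$N|c^\top\xi|\le|c^\top\tilde\xi|+\|c\|_1\le(p+2)\Lambda.$$
The integer vector $w=q_0c'-c''P_i$ satisfies $\|w\|_\infty\le2Q\Lambda$ and $|w^\top z_t|=q_0|c^\top\xi|\le\epsilon_0$. By (12), $w=0$. Since $c\ne0$, this forces $c''\ne0$ and $c'/c''=P_i/q_0$. The candidate for this time is $\bar\theta$.

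The algorithm uses $nT$ lattice reductions and at most $T$ tests. All numbers involved have bit length polynomial in $n$, $m$, $\log T$, and $\log(QR/(\delta\beta))$. The two exceptional events have total probability at most $2\beta$. ∎
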